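# The Subspace Information Criterion for Adaptively Chosen Sample Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The subspace information criterion (SIC) estimates the generalization error of kernel regression, measured in the norm of a reproducing kernel Hilbert space (RKHS), without assuming an input distribution. This makes it attractive for active learning. Its derivation, however, requires sample points that do not depend on the noise. We ask whether the generalization error can still be estimated when each point is chosen in response to the earlier sample values.

We first show that a linear learning method admits an unbiased error estimator under every adaptive design if and only if it never revises a coefficient. This excludes ridge regression. For Sobolev RKHSs we then show that allowing bias does not help. There is a deterministic design under which no criterion estimates the error of ridge regression, or selects its ridge parameter, with vanishing worst-case error.

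A vanishing amount of randomization repairs this. Suppose that the sampling rule sees the sample values only after Gaussian noise with $\rho$ times the standard deviation of the observation noise has been added. One extra term then makes SIC exactly unbiased for every sampling rule. Its worst-case error along the ridge path has order $(1+1/\rho)/\sqrt N$ relative to the squared norm bound on the target, where $N$ is the effective dimension. Whenever this order is below one, it is optimal among all criteria. Consistent error estimation and consistent ridge parameter selection are possible exactly when $\rho^2N\to\infty$.

**Keywords:** Generalization error, model selection, subspace information criterion, active learning, kernel regression, unbiased estimators, minimax lower bounds.

## 1. Introduction

To choose among learned functions, one needs to know how far each is from the learning target. A standard approach is to estimate this distance without bias and minimize the estimate (e.g., Mallows, 1973; Stein, 1981; Eldar, 2009). For fixed sample points, the strengths and weaknesses of this approach have been studied in detail (e.g., Kneip, 1994; Cavalier et al., 2002; Golubev, 2010; Lucka et al., 2017).

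The subspace information criterion (SIC) of Sugiyama and Ogawa (2001) is an estimator of this kind. Sugiyama and Müller (2002) extended it to infinite dimensional reproducing kernel Hilbert spaces (RKHSs), and Sugiyama et al. (2004) studied how to reduce its variance. Because the error is measured in the RKHS norm, no input distribution is involved. Sugiyama and Müller (2002, Section 5.3.1) accordingly name active learning and time series as promising applications. Their derivation covers every design fixed in advance, but not a design that reacts to the sample values.

Such feedback is known to complicate the estimation of regression coefficients. Martingale methods give upper bounds (Lai and Wei, 1982; Abbasi-Yadkori et al., 2011), and Lattimore (2023) showed in continuous time that the resulting confidence bounds cannot be improved in general. Khamaru et al. (2021) proved a dimension-dependent lower bound for estimating one coefficient, and Lin et al. (2023) related this cost to the number of adaptively chosen covariates. We know of no corresponding lower bound for estimating the generalization error or for selecting a ridge parameter.

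Randomization is an established remedy for selection effects. Adding and subtracting Gaussian noise splits a response into two independent parts (Tian and Taylor, 2018). This device gives unbiased estimates of prediction error with a fixed design (Tian, 2020; Oliveira et al., 2021; Fry and Taylor, 2023). Nie et al. (2018) randomized bandit algorithms in order to correct sample means.

In this paper, we determine when the generalization error can be estimated under feedback, and how much added noise is needed when it cannot. The main result is a pair of matching bounds, without logarithmic factors, that covers the whole range from passive to fully adaptive sampling. The lower bound applies to every criterion, including cross-validation and Bayesian methods. The upper bound is attained by SIC with one extra term.

Sections 2 and 3 set up the problem, and Section 4 recalls SIC. Section 5 states the results, Section 6 works out an example, and Section 7 lists open problems. Proofs are in the appendices. Table 1 collects the main symbols.

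Table 1: Nomenclature

| Symbol | Meaning |
|---|---|
| $f$, $\hat f$ | Learning target and learning result in the RKHS $\mathcal H$ |
| $\ell$ | Number of training examples |
| $\boldsymbol z$, $\boldsymbol\epsilon$, $\boldsymbol y$ | Noiseless values, noise and sample values |
| $\boldsymbol\omega$, $\rho$ | Dither and its relative standard deviation |
| $\boldsymbol K$, $\boldsymbol X$ | Kernel matrix and learning matrix |
| $\boldsymbol H_t$ | $\boldsymbol K(\boldsymbol K+t\boldsymbol I)^{-1}$ |
| $L$ | Generalization error minus $\lVert f\rVert_{\mathcal H}^2$ |
| $N$, $\lambda_*$ | Effective dimension and reference ridge parameter |

## 2. Problem Formulation

Let $\mathcal H$ be an RKHS on $\mathcal D\subset\mathbb R^n$ with a bounded measurable kernel $K$. For a target $f\in\mathcal H$ we observe

$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,\ell,$$

where the $\epsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$ is known. Put $z_i=f(x_i)$.

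For $0\le\rho<\infty$, let $\omega_1,\dots,\omega_\ell$ be independent $\mathcal N(0,\rho^2\sigma^2)$ variables, independent of the noise. We call them the *dither*. A *$\rho$-design* is a rule that determines each $x_i$ as a measurable function of

$$u_1,\dots,u_{i-1},\qquad\text{where } u_j=y_j+\omega_j,$$

and of an independent random seed. Thus a $0$-design is an arbitrary adaptive design. An $\infty$-design is *passive*: its points depend on the seed only, and we put $\boldsymbol\omega=0$ and $1/\rho=0$.

The *record* consists of the seed and all $(x_i,y_i,\omega_i)$. A *statistic* is a measurable function of the record. It may be tailored to the design rule.

The generalization error of $\hat f$ is $\|\hat f-f\|_{\mathcal H}^2$. Since $\|f\|_{\mathcal H}^2$ plays no role in model selection, the quantity to be estimated is

$$L=\|\hat f-f\|_{\mathcal H}^2-\|f\|_{\mathcal H}^2=\|\hat f\|_{\mathcal H}^2-2\langle\hat f,f\rangle_{\mathcal H}.$$

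## 3. Regression Model and Learning Methods

We consider kernel regression with linearly estimated coefficients:

$$\hat f=\sum_{i=1}^\ell\hat\alpha_iK(\cdot,x_i),\qquad\hat{\boldsymbol\alpha}=\boldsymbol X\boldsymbol y.$$

The *learning matrix* $\boldsymbol X$ is a bounded measurable function of $(x_1,\dots,x_\ell)$. The learner uses the original values $\boldsymbol y$, so the dither affects only the choice of points.

Let $\boldsymbol K=(K(x_i,x_j))_{i,j}$. The two usual forms of kernel ridge regression are

$$\boldsymbol X^K_\lambda=(\boldsymbol K+\lambda\boldsymbol I)^{-1},\qquad\boldsymbol X^I_\lambda=\boldsymbol K(\boldsymbol K^2+\lambda^2\boldsymbol I)^{-1}.$$

They correspond to the penalties $\lambda\boldsymbol\alpha^\top\boldsymbol K\boldsymbol\alpha$ and $\lambda^2\boldsymbol\alpha^\top\boldsymbol\alpha$. The second is the form used in the experiments of Sugiyama and Müller (2002). We square its parameter so that $\lambda$ has the same scale in both.

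We call $\boldsymbol X$ *causal* if it is lower triangular and its $i$-th row depends only on $x_1,\dots,x_i$. A causal method fixes $\hat\alpha_i$ when the $i$-th example arrives. One pass of kernel stochastic gradient descent is an example.

## 4. Subspace Information Criterion: Review

The reproducing property gives $L=\langle\boldsymbol K\hat{\boldsymbol\alpha},\hat{\boldsymbol\alpha}\rangle-2\langle\hat{\boldsymbol\alpha},\boldsymbol z\rangle$. In the form of Eq.(22) of Sugiyama and Müller (2002), the criterion is

$$\mathrm{SIC}=\langle\boldsymbol K\hat{\boldsymbol\alpha},\hat{\boldsymbol\alpha}\rangle-2\langle\hat{\boldsymbol\alpha},\boldsymbol y\rangle+2\sigma^2\operatorname{tr}\boldsymbol X.$$

Therefore

$$\mathrm{SIC}-L=-2\left(\langle\boldsymbol X\boldsymbol y,\boldsymbol\epsilon\rangle-\sigma^2\operatorname{tr}\boldsymbol X\right).\tag{1}$$

Under a passive design, $(\boldsymbol X,\boldsymbol z)$ is independent of $\boldsymbol\epsilon$, so Eq.(1) has mean zero. Under an adaptive design, both $\boldsymbol X$ and $\boldsymbol z$ depend on the noise.

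## 5. Subspace Information Criterion for Adaptive Designs

We treat exact unbiasedness first, and then the accuracy that any criterion can reach.

### 5.1 When an Unbiased Estimator Exists

A statistic $U$ is *unbiased* if it is integrable and $\mathrm EU=\mathrm EL$ for every $f\in\mathcal H$.

**Theorem 1** *Let $\mathcal D$ be infinite and $K$ strictly positive definite. Consider the $0$-designs that never repeat a point, and a learning matrix $\boldsymbol X$ defined on tuples of distinct points. The following are equivalent.*

*(a) $\boldsymbol X$ is causal.*

*(b) SIC is unbiased under every such design.*

*(c) Under every such design, some statistic is unbiased.*

*If (a) fails, then (c) fails for a deterministic design that makes a single binary decision.*

The proof is in Appendix A. Both ridge matrices are symmetric, so they could be causal only by being diagonal. For a continuous, strictly positive definite kernel on a cube and $\ell\ge2$, they are not diagonal when the points are close together. Hence no correction of SIC is unbiased for ridge regression under all adaptive designs, even if the correction may depend on the design rule.

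### 5.2 The Dithered Criterion

For $\rho>0$ define

$$\mathrm{SIC}_\rho=\mathrm{SIC}+2\rho^{-2}\langle\hat{\boldsymbol\alpha},\boldsymbol\omega\rangle.$$

Computing it requires the stored dither but no knowledge of the design rule. Note that $\mathrm{SIC}_\infty=\mathrm{SIC}$.

**Theorem 2** *For $0<\rho\le\infty$, every $\rho$-design, every learning matrix and every $f\in\mathcal H$, we have $\mathrm E(\mathrm{SIC}_\rho-L)=0$ and*

$$\mathrm E(\mathrm{SIC}_\rho-L)^2=4\sigma^2(1+\rho^{-2})\,\mathrm E\|\hat{\boldsymbol\alpha}\|^2+4\sigma^4\,\mathrm E\operatorname{tr}(\boldsymbol X^2).$$

The proof, in Appendix B, applies the Gaussian splitting of Tian and Taylor (2018) inside the sampling loop. The unbiasedness parallels the fixed design results of Tian (2020) and Fry and Taylor (2023). For $\rho=\infty$, the second identity is a case of the second order Stein formula (see Bellec and Zhang, 2021).

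### 5.3 Optimal Accuracy and the Necessary Amount of Dither

Now let $\mathcal D=[0,1]^n$, and let $\mathcal H$ be the Sobolev space $W_2^s(\mathcal D)$, $s>n/2$, with an equivalent norm. This includes all Matérn kernels, in particular the Laplacian kernel. For targets with $\|f\|_{\mathcal H}\le R$, put

$$a=\frac{2s}n,\qquad N=\left(\frac{\ell R^2}{\sigma^2}\right)^{1/(a+1)},\qquad\lambda_*=\frac{\sigma^2N}{R^2},\qquad r=\min\left\{1,\frac{1+1/\rho}{\sqrt N}\right\},$$

with $r=1$ for $\rho=0$. Here $\lambda_*$ is the classical ridge parameter for this ball: it balances the bounds $\lambda R^2$ and $\sigma^2(\ell/\lambda)^{1/a}$ on the squared bias and the variance at the sample points. The number $N=(\ell/\lambda_*)^{1/a}$ is the corresponding effective dimension.

Fix $0<\kappa_1<\kappa_2\le\infty$, and let $L(\lambda)$ be the value of $L$ for $\boldsymbol X^I_\lambda$. The best guaranteed accuracy for estimating this error curve is

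$$\mathcal E(\rho)=\sup_{\rho\text{-designs}}\ \inf_{\hat L}\ \sup_{\|f\|_{\mathcal H}\le R}\ \mathrm E\sup_{\kappa_1<\lambda/\lambda_*<\kappa_2}|\hat L(\lambda)-L(\lambda)|,$$

where $\hat L$ ranges over all families of statistics. From here on, $c,C,N_0$ denote positive constants that depend only on the kernel, $\kappa_1$ and $\kappa_2$.

**Theorem 3** *If $N_0\le N\le\sqrt\ell$, then for all $0\le\rho\le\infty$,*

$$c\,R^2r\le\mathcal E(\rho)\le C\,R^2r.$$

*The upper bound is attained by $\mathrm{SIC}_\rho$ when $r<1$, and by $\hat L=0$ when $r=1$.*

At $\rho=\infty$, this says that the original SIC has the optimal order of accuracy for passive designs. At $\rho=0$, there is a design under which no criterion improves on the constant estimate $0$ by more than a constant factor in the worst case.

One might hope to select a good ridge parameter without estimating the error. The next theorem shows that selection has the same threshold. Let $\hat f_\lambda$ be given by $\boldsymbol X_\lambda^K$ for $\lambda\in[\kappa_1\lambda_*,\infty]$, with $\hat f_\infty=0$. Define the best guaranteed regret over this range by

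$$\mathcal R(\rho)=\sup_{\rho\text{-designs}}\ \inf_{\hat\lambda}\ \sup_{\|f\|_{\mathcal H}\le R}\ \mathrm E\left[\|\hat f_{\hat\lambda}-f\|_{\mathcal H}^2-\min_\lambda\|\hat f_\lambda-f\|_{\mathcal H}^2\right].$$

The matrix $\boldsymbol X^K_\lambda$ does not damp the directions in which $\boldsymbol K$ is small, and these inflate the variance in Theorem 2. We therefore smooth the criterion with $\boldsymbol H_t=\boldsymbol K(\boldsymbol K+t\boldsymbol I)^{-1}$:

$$\mathrm{SIC}_{\rho,t}=\langle\boldsymbol K\hat{\boldsymbol\alpha},\hat{\boldsymbol\alpha}\rangle-2\langle\boldsymbol H_t\hat{\boldsymbol\alpha},\boldsymbol y-\rho^{-2}\boldsymbol\omega\rangle+2\sigma^2\operatorname{tr}(\boldsymbol H_t\boldsymbol X).$$

**Theorem 4** *If $N_0\le N\le\sqrt\ell$, then for all $0\le\rho\le\infty$,*

$$c\,R^2r^{2a+2}\le\mathcal R(\rho)\le C\,R^2r^{1-1/a}.$$

*When $r<1$, the upper bound is attained by minimizing $\mathrm{SIC}_{\rho,t}$ with $t=r^2\lambda_*$.*

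The upper bounds of both theorems are proved in Appendix C, and the lower bounds in Appendix D. Since $a>1$, the condition on $N$ holds for all large $\ell$ when $R$ and $\sigma$ are fixed. This gives the following corollary.

**Corollary 5** *Fix $R$ and $\sigma$, and let $\ell\to\infty$ with $\rho=\rho_\ell$. Then*

$$\mathcal E(\rho_\ell)\to0\iff\mathcal R(\rho_\ell)\to0\iff\rho_\ell^2\,\ell^{\,n/(2s+n)}\to\infty.$$

### 5.4 Discussion

A dithered sampling rule faces its original problem with noise variance $(1+\rho^2)\sigma^2$. Any guarantee that it has for Gaussian noise therefore holds with this variance. By Corollary 5, the factor $1+\rho^2$ can tend to one while model selection remains consistent.

The design behind the lower bounds resembles uncertainty sampling. In each of about $N$ cells, it fits a two-parameter ridge model and queries a zero of the current fit. We take the idea of sampling orthogonally to a running estimate from Lattimore (2023). Here it makes pure noise indistinguishable from a random target: the predictive mean at each query is zero under both hypotheses, yet the learning result becomes correlated with the random target.

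The dither moves the queries slightly away from the zeros. For $\rho\le1$, the two hypotheses then differ by a Kullback–Leibler divergence of order at most $\rho^2N$. This is the source of the threshold.

## 6. An Illustrative Example

A case with two sample points can be computed exactly. Let $f=0$, $\sigma=1$ and $\boldsymbol X=(\boldsymbol K+\boldsymbol I)^{-1}$, and suppose that $K(x,x)=K(x',x')=1$ and $K(x,x')=0$. We first measure at $x$. If $|u_1|>1$ we repeat the measurement, and otherwise we move to $x'$. Then $X_{11}$ is $2/3$ or $1/2$, respectively.

Without dither, Eq.(1) gives

$$\mathrm E(\mathrm{SIC}-L)=-2\,\mathrm E[X_{11}(\epsilon_1^2-1)]=-\frac{2}{3\sqrt{2\pi e}}\approx-0.16.$$

Thus merely repeating a surprising measurement makes SIC optimistic. With dither, the added term has mean $2\rho^{-2}\mathrm E[X_{11}\epsilon_1\omega_1]$. It cancels the bias because $X_{11}$ is a function of $u_1$ and

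$$\rho^{-2}\,\mathrm E[\epsilon_1\omega_1\mid u_1]=\frac{u_1^2}{(1+\rho^2)^2}-\frac1{1+\rho^2}=\mathrm E[\epsilon_1^2-1\mid u_1].$$

## 7. Conclusions and Future Prospects

Under arbitrary feedback, the causal methods are the only linear learning methods whose error can be estimated without bias. For ridge regression in Sobolev spaces, feedback can defeat every criterion. A Gaussian dither restores consistent error estimation and selection if and only if its variance is much larger than $\sigma^2/N$.

Several questions remain open. The exponents in Theorem 4 do not match, so we have found the threshold for selection but not its optimal rate. Theorems 1 and 2 cover the Gaussian kernel, whereas Theorems 3 and 4 use the localized functions available in Sobolev spaces. All results assume Gaussian noise of known variance and concern the RKHS norm.

The lower bounds concern the least favorable design, and particular sampling algorithms may behave better. Autoregressive time series deserve separate study, since their sample points cannot be dithered.

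## Appendix A. Proof of Theorem 1

If $\boldsymbol X$ is causal, then its $i$-th row, $z_i$ and $y_1,\dots,y_{i-1}$ are jointly independent of $\epsilon_i$. Hence $\mathrm E\hat\alpha_i\epsilon_i=\sigma^2\mathrm EX_{ii}$, and Eq.(1) gives (b). Clearly (b) implies (c).

Assume (c). Fix $i<\ell$, a sequence $p$ of $i$ points, and two sequences $q,q'$ of $\ell-i$ points, all $2\ell-i$ points being distinct. Consider the design that queries $p$, and then queries $q$ if $y_i>1$ and $q'$ otherwise.

Its record can be generated from a vector $Y\sim\mathcal N(\bar Y,\sigma^2\boldsymbol I)$ of sample values at all $2\ell-i$ points. By strict positive definiteness, $\bar Y$ ranges over $\mathbb R^{2\ell-i}$ as $f$ ranges over $\mathcal H$. Extend $\hat{\boldsymbol\alpha}$ by zeros at the points not queried. The result $\tilde\alpha(Y)$ equals $BY$ on $\{Y_i>1\}$ and $B'Y$ elsewhere, for constant matrices $B,B'$.

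Let $\pi_{\bar Y}$ be the density of $Y$. Integration by parts on the two half-spaces gives

$$\mathrm E\langle\tilde\alpha,Y-\bar Y\rangle=\sigma^2\,\mathrm E\operatorname{div}\tilde\alpha+\sigma^2\int_{\{Y_i=1\}}[(B-B')Y]_i\,\pi_{\bar Y}(Y)\,dS,$$

where the divergence is taken off the hyperplane (cf. Mikkelsen and Hansen, 2018).

We have $L=\|\hat f\|_{\mathcal H}^2-2\langle\tilde\alpha,\bar Y\rangle$. The quantities $\|\hat f\|_{\mathcal H}^2$, $\langle\tilde\alpha,Y\rangle$ and $\operatorname{div}\tilde\alpha$ are integrable functions of $Y$. After averaging over the seed, (c) therefore provides a function $U_1(Y)$ whose expectation equals the surface integral for every $\bar Y$. Consequently the signed measures

$$U_1(Y)e^{-\|Y\|^2/2\sigma^2}dY\qquad\text{and}\qquad[(B-B')Y]_i\,e^{-\|Y\|^2/2\sigma^2}dS$$

have the same, everywhere absolutely convergent, Laplace transform. They are equal and mutually singular, so both vanish. This is the mechanism that also prevents unbiased estimation of a selected normal mean (Putter and Rubinstein, 1968).

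The linear form $[(B-B')Y]_i$ thus vanishes on $\{Y_i=1\}$, and hence everywhere. Its coefficients give

$$X_{ij}(p,q)=0\quad(j>i),\qquad X_{ij}(p,q)=X_{ij}(p,q')\quad(j\le i).$$

Any two continuations of $p$ can be compared with a third that is disjoint from both. So the $i$-th row depends on $p$ only. Causality imposes nothing on the last row, and (a) follows. ■

## Appendix B. Proof of Theorem 2

For $\rho<\infty$ put

$$\boldsymbol\eta=\boldsymbol\epsilon+\boldsymbol\omega,\qquad\boldsymbol\zeta=\boldsymbol\epsilon-\rho^{-2}\boldsymbol\omega,\qquad\beta=\frac{\rho^2}{1+\rho^2}.$$

For $\rho=\infty$ put $\boldsymbol\eta=0$, $\boldsymbol\zeta=\boldsymbol\epsilon$ and $\beta=1$. The jointly Gaussian vectors $\boldsymbol\eta$ and $\boldsymbol\zeta$ are uncorrelated, hence independent, and $\boldsymbol\zeta\sim\mathcal N(0,(\sigma^2/\beta)\boldsymbol I)$.

Since $u_i=f(x_i)+\eta_i$, induction shows that for fixed $f$ all sample points are functions of $\boldsymbol\eta$ and the seed. The same then holds for $\boldsymbol X$ and $\boldsymbol y^\circ=\boldsymbol z+(1-\beta)\boldsymbol\eta$. We have $\boldsymbol y=\boldsymbol y^\circ+\beta\boldsymbol\zeta$ and $\mathrm{SIC}_\rho-L=-2Z(\boldsymbol X)$, where

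$$Z(\boldsymbol X)=\langle\boldsymbol X\boldsymbol y,\boldsymbol\zeta\rangle-\sigma^2\operatorname{tr}\boldsymbol X=\langle\boldsymbol X\boldsymbol y^\circ,\boldsymbol\zeta\rangle+\left(\beta\langle\boldsymbol X\boldsymbol\zeta,\boldsymbol\zeta\rangle-\sigma^2\operatorname{tr}\boldsymbol X\right).$$

Condition on $\boldsymbol\eta$ and the seed. The two terms on the right are centered and uncorrelated, with variances

$$\frac{\sigma^2}\beta\|\boldsymbol X\boldsymbol y^\circ\|^2\qquad\text{and}\qquad\sigma^4\operatorname{tr}(\boldsymbol X\boldsymbol X^\top)+\sigma^4\operatorname{tr}(\boldsymbol X^2).$$

The conditional mean of $\|\boldsymbol X\boldsymbol y\|^2$ is $\|\boldsymbol X\boldsymbol y^\circ\|^2+\beta\sigma^2\operatorname{tr}(\boldsymbol X\boldsymbol X^\top)$. Both claims follow, because $1/\beta=1+\rho^{-2}$. ■

## Appendix C. Proof of the Upper Bounds in Theorems 3 and 4

### C.1 Preliminaries

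Divide $f$, $\boldsymbol y$ and $\boldsymbol\omega$ by $\sigma$, and multiply $K$, $\lambda$ and $t$ by $R^2/\sigma^2$. This divides all errors and criteria by $R^2$. In Appendices C and D we may therefore assume

$$\sigma=R=1,\qquad\lambda_*=N,\qquad c\|h\|_{W_2^s}^2\le\frac{N^{a+1}}{\ell}\|h\|_{\mathcal H}^2\le C\|h\|_{W_2^s}^2,\tag{2}$$

where $N$ keeps its original value.

Define $A:\mathcal H\to\mathbb R^\ell$ by $Ah=(h(x_i))_i$, and put $V=A^*A$. Then $\boldsymbol K=AA^*$, $\boldsymbol z=Af$ and $\hat f=A^*\hat{\boldsymbol\alpha}$. Moreover, $\boldsymbol H_t=A(V+t)^{-1}A^*$ and $A^*(\boldsymbol I-\boldsymbol H_t)=t(V+t)^{-1}A^*$. The Cauchy–Schwarz inequality therefore gives, for $\boldsymbol w\in\mathbb R^\ell$ and $h\in\mathcal H$,

$$|\langle(\boldsymbol I-\boldsymbol H_t)\boldsymbol w,Ah\rangle|\le\sqrt{t\langle\boldsymbol H_t\boldsymbol w,\boldsymbol w\rangle}\ \|h\|_{\mathcal H}.\tag{3}$$

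The next lemma combines two classical arguments (cf. Birman and Solomjak, 1967; Lai and Wei, 1982).

**Lemma 6** *There is a constant $C$ such that, for every design and every $t>0$, both $\operatorname{tr}\boldsymbol H_t$ and $\mathrm E\langle\boldsymbol H_t\boldsymbol\epsilon,\boldsymbol\epsilon\rangle$ are at most $\Gamma(t):=CN(N/t)^{1/a}$.*

**Proof** Extend the functions in $W_2^s(\mathcal D)$, linearly and boundedly, to periodic Sobolev functions on a larger cube. For an integer $J\ge1$, consider those $h$ whose Fourier coefficients vanish at all indices in $[-J,J]^n$. They form a subspace of codimension at most $d=(2J+1)^n$. On it, the Cauchy–Schwarz inequality gives $|h(x)|^2\le CJ^{n-2s}\|h\|_{W_2^s}^2$.

By Eq.(2), the compression of $V$ to this subspace has trace at most $CN^{a+1}d^{1-a}$. Let $k_1\ge k_2\ge\cdots$ be the eigenvalues of $V$. The min-max principle gives $k_{2d}\le CN^{a+1}d^{-a}$. Also $k_1\le\operatorname{tr}\boldsymbol K\le CN^{a+1}$. Thus $k_j\le CN^{a+1}j^{-a}$ for all $j$, and

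$$\operatorname{tr}\boldsymbol H_t\le\log\det(\boldsymbol I+\boldsymbol K/t)\le\int_0^\infty\log\left(1+\frac{CN^{a+1}}{t\,v^a}\right)dv\le\Gamma(t).$$

Next put $K_i=K(\cdot,x_i)$ and

$$V_i=\sum_{j\le i}K_j\otimes K_j,\qquad\xi_i=\sum_{j\le i}\epsilon_jK_j,\qquad w_i=\langle(V_{i-1}+t)^{-1}K_i,K_i\rangle_{\mathcal H}.$$

Given the past, which determines $x_i$, the mean of $\langle(V_i+t)^{-1}\xi_i,\xi_i\rangle_{\mathcal H}$ is

$$\langle(V_i+t)^{-1}\xi_{i-1},\xi_{i-1}\rangle_{\mathcal H}+\frac{w_i}{1+w_i}\le\langle(V_{i-1}+t)^{-1}\xi_{i-1},\xi_{i-1}\rangle_{\mathcal H}+\log(1+w_i).$$

Take expectations, sum over $i$, and use $\prod_i(1+w_i)=\det(\boldsymbol I+\boldsymbol K/t)$. ■

Suppose that a function $\psi$ satisfies $\psi(k)^2\le p\,k/(k+t)$ and $k\psi(k)^2\le q$ for all $k\ge0$. Then $\|\psi(\boldsymbol K)\boldsymbol z\|^2\le q$ for $\|f\|_{\mathcal H}\le1$. For $\rho>0$, Theorem 2 and Lemma 6 yield

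$$\mathrm E\,Z(\psi(\boldsymbol K))^2\le3(1+\rho^{-2})\,(q+p\,\Gamma(t)).\tag{4}$$

Since $Z$ is linear, any smooth family $\boldsymbol X_\lambda$ that tends to zero as $\lambda\to\infty$ satisfies

$$\mathrm E\sup_{\lambda\ge\kappa_1N}|Z(\boldsymbol X_\lambda)|\le\int_{\kappa_1N}^\infty\mathrm E|Z(\partial_\lambda\boldsymbol X_\lambda)|\,d\lambda.\tag{5}$$

### C.2 Theorem 3

Let $r<1$. We have $-\partial_\lambda\boldsymbol X_\lambda^I=\psi(\boldsymbol K)$ with

$$\psi(k)=\frac{2\lambda k}{(k^2+\lambda^2)^2}\le\frac{8\lambda k}{(k+\lambda)^4}.$$

So Eq.(4) applies with $t=\lambda$, $p=64\lambda^{-4}$ and $q=64\lambda^{-3}$. For $\lambda\ge\kappa_1N$ we have $\Gamma(\lambda)\le C\lambda$. The integrand in Eq.(5) is therefore at most $C(1+1/\rho)\lambda^{-3/2}$, and the integral is at most $Cr$.

Let $r=1$. We have $|L|\le\|\hat f\|_{\mathcal H}^2+2\|\hat f\|_{\mathcal H}$, and $\|\hat f\|_{\mathcal H}$ is nonincreasing in $\lambda$. Since $k^3/(k^2+\lambda^2)^2\le(4/\lambda)\,k/(k+\lambda)$, at $\lambda=\kappa_1N$ we get

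$$\mathrm E\|\hat f\|_{\mathcal H}^2\le2+8\Gamma(\lambda)/\lambda\le C.$$

This bounds the error of $\hat L=0$. ■

### C.3 Theorem 4

If $r=1$, the choice $\hat\lambda=\infty$ has regret at most $1$. Let $r<1$ and $t=r^2N$. The regret of a minimizer of $\mathrm{SIC}_{\rho,t}$ is at most $2\sup_\lambda|\mathrm{SIC}_{\rho,t}-L|$, and

$$\mathrm{SIC}_{\rho,t}-L=-2Z(\boldsymbol H_t\boldsymbol X_\lambda^K)+2\langle(\boldsymbol I-\boldsymbol H_t)(\boldsymbol z+\boldsymbol\epsilon),A(V+\lambda)^{-1}f\rangle.$$

In the inner product, $\boldsymbol z$ contributes at most $t/\lambda$ in absolute value. By Eq.(3), $\boldsymbol\epsilon$ contributes at most $\sqrt{t\langle\boldsymbol H_t\boldsymbol\epsilon,\boldsymbol\epsilon\rangle}/\lambda$. The expected supremum of these two terms is at most $C(r^2+r^{1-1/a})$.

For the remaining term, apply Eq.(4) to $\psi(k)=k(k+t)^{-1}(k+\lambda)^{-2}$ with $p=\lambda^{-4}$ and $q=\lambda^{-3}$. Then Eq.(5) gives

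$$\mathrm E\sup_\lambda|Z(\boldsymbol H_t\boldsymbol X_\lambda^K)|\le C(1+1/\rho)\left(N^{-1/2}+N^{-1}\sqrt{\Gamma(t)}\right)\le Cr^{1-1/a}.\qquad■$$

## Appendix D. Proof of the Lower Bounds in Theorems 3 and 4

### D.1 A Design That Hides the Target

Let $P_0$ be the law of the record when $f=0$. For a prior $\Pi$, let $P_\Pi$ be the joint law of $f\sim\Pi$ and the record. Let $\mu\in\mathcal H$ be the posterior mean of $f$. It is a function of the record, so it can also be evaluated under $P_0$.

**Lemma 7** *Let $b=b_0r$, where $b_0\in(0,1]$ is a sufficiently small constant. There are a $\rho$-design and a finite dimensional prior $\Pi$ with Gaussian posterior such that:*

*(i) $\Pi(\|f\|_{\mathcal H}>1)\le1/16$.*

*(ii) The laws of the record under $P_0$ and $P_\Pi$ are within $1/16$ in total variation.*

*(iii) With $P_0$-probability at least $15/16$,*

$$\langle\boldsymbol y,A\mu\rangle\ge bN/4,\qquad\|A\mu\|^2\le Cb^2N,\qquad\|\mu\|_{\mathcal H}^2\le Cb^2.$$

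**Proof** *The prior.* Put $J=\lceil N^{1/n}\rceil$, $M=J^n$ and $m=\lfloor\ell/M\rfloor$. For $N_0\le N\le\sqrt\ell$, we have $N\le M\le2^nN$ and $m\ge c\ell/N\ge cN$.

Let $\chi$ be smooth, compactly supported in $(0,1)^n$, and equal to $1$ on $[1/4,3/4]^n$. With $x^{(1)}$ denoting the first coordinate, put

$$\varphi(x)=\chi(x)\left(\cos4\pi x^{(1)},\ \sin4\pi x^{(1)}\right).$$

Every unit vector of $\mathbb R^2$ is a value of $\varphi$. For vectors $\theta_\nu\in\mathbb R^2$, indexed by $\nu\in\{0,\dots,J-1\}^n$, define

$$f_\theta(x)=\sum_\nu\langle\theta_\nu,\varphi(Jx-\nu)\rangle.$$

The summands are supported in disjoint cells. Scaling gives $\|f_\theta\|_{W_2^s}^2\le CJ^{2s-n}\|\theta\|^2$ for integer $s$, and the interpolation inequality extends this to all $s$. By Eq.(2),

$$\|f_\theta\|_{\mathcal H}^2\le C\ell N^{-2}\|\theta\|^2\le C\frac mN\|\theta\|^2.\tag{6}$$

Under $\Pi$, let the $\theta_\nu$ be independent $\mathcal N(0,(b/m)\boldsymbol I)$ vectors. Then $\mathrm E\|f\|_{\mathcal H}^2\le Cb$, and Markov's inequality gives (i).

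*The design.* Visit the cells in turn, making $m$ queries in each. Place the remaining $\ell-Mm$ queries at the origin, where every $f_\theta$ vanishes.

Within cell $\nu$, number the queries $1,\dots,m$. We specify the $i$-th by a unit vector $e_i$, and choose $x_i$ with $\varphi(Jx_i-\nu)=e_i$. Put

$$Q_i=\frac mb\boldsymbol I+\sum_{j\le i}e_je_j^\top,\qquad S_i^y=\sum_{j\le i}y_je_j,$$

and define $S_i^u$ and $S_i^\omega$ in the same way. If $\rho<1$, take $e_i$ orthogonal to $Q_{i-1}^{-1}S_{i-1}^u$, by a fixed measurable rule. If $\rho\ge1$, take $e_i=(1,0)$. In both cases this is a $\rho$-design.

The design rule and the law of the dither do not involve $\theta$. Hence the cells remain independent under the posterior, and after $i$ queries in a cell, its parameter has posterior $\mathcal N(Q_i^{-1}S_i^y,Q_i^{-1})$.

*Proof of (ii).* Given the past record, $y_i$ is $\mathcal N(0,1)$ under $P_0$. Under $P_\Pi$ it is $\mathcal N(d_i,1+v_i)$, where

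$$d_i=\langle e_i,Q_{i-1}^{-1}S_{i-1}^y\rangle,\qquad v_i=\langle e_i,Q_{i-1}^{-1}e_i\rangle\le b/m.$$

The new dither is independent of $y_i$ and of the past, with the same law in both cases. The conditional Kullback–Leibler divergence is therefore

$$\frac12\left[\log(1+v_i)-\frac{v_i}{1+v_i}+\frac{d_i^2}{1+v_i}\right]\le\frac{v_i^2+d_i^2}2.$$

If $\rho<1$, the choice of $e_i$ gives $d_i=-\langle e_i,Q_{i-1}^{-1}S_{i-1}^\omega\rangle$. Under $P_0$, both $S_i^y$ and $S_i^\omega$ are martingales, with $\mathrm E_0\|S_i^y\|^2=i$ and, for finite $\rho$, $\mathrm E_0\|S_i^\omega\|^2=\rho^2i$. So for every $\rho$,

$$\mathrm E_0d_i^2\le\frac{b^2}m\min\{1,\rho^2\}.$$

By the chain rule, the divergence between the two laws of the record is at most

$$\frac{Mb^2}2\left(\frac1m+\min\{1,\rho^2\}\right)\le Cb_0^2.$$

Here we used $M\le Cm$ and $r^2\min\{1,\rho^2\}\le4/N$. Pinsker's inequality gives (ii).

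*Proof of (iii).* Let $S_\nu$ and $Q_\nu$ be the final values of $S_i^y$ and $Q_i$ in cell $\nu$. Under $P_0$ the $S_\nu$ are independent, and $\mathrm E_0\|S_\nu\|^2=m$. Expanding one step gives

$$\mathrm E_0\|S_i^y\|^4\le\mathrm E_0\|S_{i-1}^y\|^4+6(i-1)+3,$$

so $\mathrm E_0\|S_\nu\|^4\le3m^2$. By Chebyshev's inequality, with probability at least $1-8/M\ge15/16$,

$$Mm/2\le\sum_\nu\|S_\nu\|^2\le3Mm/2.$$

We have $\mu=f_{\bar\theta}$ with $\bar\theta_\nu=Q_\nu^{-1}S_\nu$, and the eigenvalues of $Q_\nu^{-1}$ lie in $[b/(2m),\,b/m]$. On the above event,

$$\langle\boldsymbol y,A\mu\rangle=\sum_\nu\langle S_\nu,Q_\nu^{-1}S_\nu\rangle\ge\frac{bM}4,\qquad\|\bar\theta\|^2\le\frac{3b^2M}{2m}.$$

The other two bounds follow from $\|A\mu\|^2\le m\|\bar\theta\|^2$ and Eq.(6). ■

### D.2 Reduction to Testing

We use this design from now on. For $0<\delta<1$, let $\mathcal G$ be the event that the inequalities in Lemma 7(iii) hold and that

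$$\langle\boldsymbol H_t\boldsymbol y,\boldsymbol y\rangle\le16\,\Gamma(t)\qquad\text{for }t\in\{\delta N,\ N,\ N/\delta\}.$$

Lemma 6 and Markov's inequality give $P_0(\mathcal G)\ge3/4$. On $\mathcal G$, the Cauchy–Schwarz inequality and Eq.(3) give

$$|\langle\boldsymbol H_{N/\delta}\boldsymbol y,A\mu\rangle|\le CbN\delta^{1/(2a)},\qquad|\langle(\boldsymbol I-\boldsymbol H_{\delta N})\boldsymbol y,A\mu\rangle|\le CbN\delta^{(1-1/a)/2},\tag{7}$$

with $C$ independent of $\delta$.

Let $g\in\mathcal H$ be any function of the record, and put

$$\mathcal F=\mathcal G\cap\{\langle g,f\rangle_{\mathcal H}\ge\langle g,\mu\rangle_{\mathcal H}\}\cap\{\|f\|_{\mathcal H}\le1\}.$$

The posterior is symmetric about $\mu$, so the middle event has posterior probability at least $1/2$. For any event $\mathcal T$ of the record, Lemma 7 now gives

$$P_0(\mathcal T)+P_\Pi(\mathcal T^c\cap\mathcal F)\ge P_0(\mathcal T)+\frac12\left(P_0(\mathcal T^c\cap\mathcal G)-\frac1{16}\right)-\frac1{16}\ge\frac14.\tag{8}$$

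Suppose that a nonnegative loss is at least $\Delta'$ on $\mathcal T$ when $f=0$, and at least $\Delta'$ on $\mathcal T^c\cap\mathcal F$. By Eq.(8), the supremum of its expectation over $\|f\|_{\mathcal H}\le1$ is at least $\Delta'/8$.

### D.3 Theorem 3

Lemma 7 controls $\langle\boldsymbol y,A\mu\rangle$, whereas $L$ involves $\langle\boldsymbol X^I_\lambda\boldsymbol y,Af\rangle$. We connect them by approximating the identity with a combination of ridge matrices.

The functions $(1+x^2)/(x^2+\tau^2)$, $\tau\in(\kappa_1,\kappa_2)$, span a dense subspace of $C[0,\infty]$. To see this, put $v=1/(1+x^2)$ and $w=\tau^2-1$, so that they become $1/(1+wv)$ on $[0,1]$. If a finite signed measure annihilates them, its integral against $1/(1+wv)$ is analytic in $w\in\mathbb C\setminus(-\infty,-1]$ and vanishes on an interval. Expansion at $w=0$ shows that all its moments vanish, so the measure is zero.

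Let

$$\psi_0(x)=\frac x{x+\delta}-\frac x{x+1/\delta}.$$

The function $\psi_0(x)(1+x^2)/x$ is continuous on $[0,\infty]$. Hence there is a finite sum $\psi(x)=\sum_j\gamma_j\,x/(x^2+\tau_j^2)$, with $\tau_j\in(\kappa_1,\kappa_2)$, such that

$$|\psi(x)-\psi_0(x)|\le\frac{\delta x}{1+x^2}\le\delta\sqrt{\frac x{1+x}}\qquad(x\ge0).$$

On $\mathcal G$ it follows that

$$|\langle(\psi-\psi_0)(\boldsymbol K/N)\boldsymbol y,A\mu\rangle|\le\delta\sqrt{\langle\boldsymbol H_N\boldsymbol y,\boldsymbol y\rangle}\,\|A\mu\|\le C\delta bN.$$

Moreover, $\psi_0(\boldsymbol K/N)=\boldsymbol I-(\boldsymbol I-\boldsymbol H_{\delta N})-\boldsymbol H_{N/\delta}$. By Eq.(7) and Lemma 7(iii), we can fix a small constant $\delta$ such that $\langle\psi(\boldsymbol K/N)\boldsymbol y,A\mu\rangle\ge bN/8$ on $\mathcal G$. This also fixes the $\gamma_j$ and $\tau_j$, independently of $\ell$, $N$ and $\rho$.

Let $\hat f_j$ be the learning result for $\boldsymbol X^I_{\tau_jN}$, and take

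$$g=\sum_j\gamma_j\hat f_j=N^{-1}A^*\psi(\boldsymbol K/N)\boldsymbol y.$$

Then $\langle g,f\rangle_{\mathcal H}\ge b/8$ on $\mathcal F$. Any estimator $\hat L$ yields the statistic

$$W=\frac12\sum_j\gamma_j\left(\|\hat f_j\|_{\mathcal H}^2-\hat L(\tau_jN)\right),$$

which satisfies

$$|W-\langle g,f\rangle_{\mathcal H}|\le C\max_j|\hat L(\tau_jN)-L(\tau_jN)|.$$

Put $\mathcal T=\{W\ge b/16\}$. The left side is at least $b/16$ on $\mathcal T$ when $f=0$, and also on $\mathcal T^c\cap\mathcal F$. By Eq.(8), $\mathcal E(\rho)\ge cb=cb_0r$. ■

### D.4 Theorem 4

Take $\delta=\delta_0b^a$ and $\lambda=N/\delta$, with a small constant $\delta_0<\min\{1,1/\kappa_1\}$. Then $\lambda$ is a candidate parameter. Let $g=\hat f_\lambda$.

Since $\lambda\boldsymbol X_\lambda^K=\boldsymbol I-\boldsymbol H_\lambda$, Lemma 7(iii) and Eq.(7) give $\langle g,\mu\rangle_{\mathcal H}\ge b\delta/8$ on $\mathcal G$, provided $\delta_0$ is small enough. On the same event, again for small $\delta_0$,

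$$\|g\|_{\mathcal H}^2\le\frac{\langle\boldsymbol H_\lambda\boldsymbol y,\boldsymbol y\rangle}\lambda\le C\delta^{1+1/a}=C\delta_0^{1/a}b\delta\le\frac{b\delta}8.$$

Put $\Delta=b\delta/8$. On $\mathcal F$, the candidate $\hat f_\lambda$ thus has $L\le-\Delta$.

For any selection rule $\hat\lambda$, put $\mathcal T=\{\|\hat f_{\hat\lambda}\|_{\mathcal H}\ge\Delta/4\}$. When $f=0$, the candidate $\hat f_\infty$ has zero error, so the regret on $\mathcal T$ is at least $\Delta^2/16$. On $\mathcal T^c\cap\mathcal F$, the selected function has $L\ge-2\|\hat f_{\hat\lambda}\|_{\mathcal H}\ge-\Delta/2$, so the regret is at least $\Delta/2\ge\Delta^2/16$.

By Eq.(8), $\mathcal R(\rho)\ge\Delta^2/128\ge c\,r^{2a+2}$. ■

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems*, pages 2312–2320, 2011.

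P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 49(4), 2021.

M. Š. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2(3), 1967.

L. Cavalier, G. K. Golubev, D. Picard, and A. B. Tsybakov. Oracle inequalities for inverse problems. *Annals of Statistics*, 30(3):843–874, 2002.

Y. C. Eldar. Generalized SURE for exponential families: Applications to regularization. *IEEE Transactions on Signal Processing*, 57(2):471–481, 2009.

K. Fry and J. E. Taylor. Unbiased estimation of structured prediction error. arXiv:2310.10740, 2023.

Y. Golubev. On universal oracle inequalities related to high-dimensional linear models. *Annals of Statistics*, 38(5):2751–2780, 2010.

K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.

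A. Kneip. Ordered linear smoothers. *Annals of Statistics*, 22:835–866, 1994.

T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10(1):154–166, 1982.

T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. In *Conference on Learning Theory*, PMLR 195, pages 2095–2113, 2023.

L. Lin, M. Ying, S. Ghosh, K. Khamaru, and C.-H. Zhang. Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532, 2023.

F. Lucka, K. Proksch, C. Brune, N. Bissantz, M. Burger, H. Dette, and F. Wübbeling. Risk estimators for choosing regularization parameters in ill-posed problems: Properties and limitations. arXiv:1701.04970, 2017.

C. L. Mallows. Some comments on $C_P$. *Technometrics*, 15(4):661–675, 1973.

F. R. Mikkelsen and N. R. Hansen. Degrees of freedom for piecewise Lipschitz estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 54(2), 2018.

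X. Nie, X. Tian, J. Taylor, and J. Zou. Why adaptively collected data have negative bias and how to correct for it. In *Artificial Intelligence and Statistics*, PMLR 84, pages 1261–1269, 2018.

N. L. Oliveira, J. Lei, and R. J. Tibshirani. Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447, 2021.

J. Putter and D. Rubinstein. On estimating the mean of a selected population. Technical report, Department of Statistics, University of Wisconsin, 1968.

C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9(6):1135–1151, 1981.

M. Sugiyama, M. Kawanabe, and K.-R. Müller. Trading variance reduction with unbiasedness: The regularized subspace information criterion for robust model selection in kernel regression. *Neural Computation*, 16(5), 2004.

M. Sugiyama and K.-R. Müller. The subspace information criterion for infinite dimensional hypothesis spaces. *Journal of Machine Learning Research*, 3:323–359, 2002.

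M. Sugiyama and H. Ogawa. Subspace information criterion for model selection. *Neural Computation*, 13(8):1863–1889, 2001.

X. Tian. Prediction error after model search. *Annals of Statistics*, 48(2), 2020.

X. Tian and J. Taylor. Selective inference with a randomized response. *Annals of Statistics*, 46(2):679–710, 2018.
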